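# Convex Hulls of Binary Reflected Gray Code Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

A prefix of the binary reflected Gray code consists of the binary vectors $x$ that do not come after a fixed vector $y$. We determine the convex hull when $y$ is also a variable. For vectors of length $n$, it is described by the variable bounds and $2^n-1$ cover inequalities, one for each edge of the Gray path. This system has coefficients $0,\pm1$, is totally dual integral, and can be separated in linear time. Its lexicographic counterpart, the orbisack, is known to require $\Theta(3^n)$ inequalities and exponentially large coefficients.

More generally, for every permutation of the variables there is a numbering, depending on the permutation, for which bounds and cover inequalities give a totally dual integral description of the Gray analogue of the symresack. Under the lexicographic order, no numbering achieves this once the permutation has two nontrivial cycles. Finally, comparison in any total order on $\{0,1\}^n$ has at least $2^n-1$ minimal cover inequalities. Up to symmetries of the cube, the Gray order is the only one that attains this bound and for which these inequalities and the bounds give the convex hull.

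Keywords: integer programming, binary reflected Gray code, symmetry handling, total dual integrality

MSC: 90C10, 90C57, 52B12

## 1 Introduction

Polyhedral methods for symmetric binary programs usually keep the lexicographically extreme solution of each orbit. The basic polytope is the *orbisack*, the convex hull of the pairs $x,y\in\{0,1\}^n$ with $x\le_{\rm lex}y$. Kaibel and Loos [8] gave a compact extended formulation and derived a description in the original variables, which has $\Theta(3^n)$ facets and coefficients as large as $2^{n-2}$. Hojny and Pfetsch [7] introduced *symresacks*, which compare a vector with its image under a permutation. They avoid large coefficients by using minimal cover inequalities, at the price of an integer formulation that is generally weaker than the convex hull. Hojny [6] obtained complete descriptions for particular permutations under additional packing, partitioning, or covering constraints.

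Any total order can be used to select orbit representatives. Narodytska and Walsh [12] proposed the order of the binary reflected Gray code for this purpose in constraint programming, and gave a linear-time propagator. Angulo [2] described the convex hulls of Gray intervals with fixed endpoints. There the Gray order is the harder of the two: the hull of an interval need not be the intersection of the hulls of a prefix and a suffix, as it is in the lexicographic case [11, 5].

We ask what happens when the endpoint of a Gray prefix becomes a variable. Let $\mathrm{bin}_n(t)=(b_1,\dots,b_n)$ be the binary expansion of $t$, most significant bit first, and put $b_0:=0$. The Gray vector $g_n(t)$ has coordinates $b_{j-1}\oplus b_j$. Write $g_n(t)\preceq g_n(t')$ when $t\le t'$, and define the *Gray orbisack*

$$O_n:=\operatorname{conv}\{(x,y)\in\{0,1\}^n\times\{0,1\}^n: x\preceq y\}.$$

Its vertices are the endpoint pairs of all Gray intervals. Fixing $y$ or $x$ gives the prefix and suffix polytopes of [2] as faces.

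Our main result is that the advantage now passes to the Gray order. Bounds and minimal cover inequalities describe $O_n$, and the system is totally dual integral (TDI). We prove this in a form that lets ties $x=y$ be resolved by further variables. This yields a TDI description of the Gray symresack of every permutation, provided the variables are suitably numbered.

We also show that the Gray order is distinguished among all total orders. Up to symmetry, it is the only one whose comparison polytope has the fewest possible minimal covers and is described by them. The phenomenon is limited to two vectors: for $n\ge2$, cover inequalities do not describe three sorted vectors in any order.

Section 2 compares the two orders in small examples and introduces a packing criterion. Section 3 proves the description, and Section 4 treats separation. Section 5 covers arbitrary permutations, and Section 6 contains the characterization. Section 7 lists open questions.

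## 2 Polyhedral preliminaries

For a vector $x$, let $x':=(x_2,\dots,x_n)$. The reflected construction of the code says that $x\prec y$ if and only if

$$(x_1,y_1)=(0,1),\quad\text{or}\quad x_1=y_1=0\text{ and }x'\prec y',\quad\text{or}\quad x_1=y_1=1\text{ and }y'\prec x'. \tag{1}$$

Equivalently, if $x$ and $y$ first differ in position $k$, then

$$x\prec y\iff x_1+\dots+x_k\text{ is even}. \tag{2}$$

A *literal* is a function $z_i$ or $1-z_i$. A *clause* $C$ is a possibly empty sum of literals on distinct variables, and $C(z)\ge1$ is its *cover inequality*. A binary point $p$ *violates* $C$ if $C(p)=0$.

A clause is *valid* for $S\subseteq\{0,1\}^d$ if no point of $S$ violates it. It is a *minimal cover* if it is valid and ceases to be so when any literal is removed. Following [1], we call $S$ *cube-ideal* if $\operatorname{conv}(S)$ is described by cover inequalities and the bounds $0\le z\le1$. Fixing variables to $0$ or $1$ preserves this property, since it amounts to passing to a face.

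### 2.1 The two orders on a square

**Example 2.1** (Lexicographic square). For the order $00,01,10,11$, the set $\{(x,y):x\le_{\rm lex}y\}$ is not cube-ideal. It satisfies $x_1+x_2\le y_1+y_2$, which fails at the point $x_1=x_2=y_1=1/2$, $y_2=0$.

A clause with value less than one at this point contains at most the literal $y_2$ and one literal on another variable. No such clause is valid. Indeed, the feasible pairs $(00,00)$, $(01,10)$, $(10,10)$ have $y_2=0$, and every other variable takes both values on them.

**Example 2.2** (Gray square). For the order $00,01,11,10$, Theorem 3.4 below gives

$$O_2=\{(x,y)\in[0,1]^4: x_1\le y_1,\ \ x_2-y_2\le y_1,\ \ y_2-x_2\le 1-x_1\}.$$

The ties $x_1=y_1=0$ and $x_1=y_1=1$ impose opposite conditions on the second coordinates, and no point violates both conditions. This observation drives the general proof.

### 2.2 Packings of clauses

As is customary for cube-ideal sets [1], we work at one vertex of the cube at a time. For $p\in\{0,1\}^d$ and $w\in\mathbb Z_+^d$, let

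$$\delta_w(p,S):=\min\Big\{\sum_i w_i|z_i-p_i|: z\in S\Big\},$$

with $\delta_w(p,\emptyset)=\infty$. A *$(p,w)$-packing* is a list of clauses, with repetitions allowed, such that each clause is violated by $p$ and each variable $z_i$ occurs in at most $w_i$ of them.

A family $\mathcal C$ of clauses valid for $S$ *packs for $S$* if, for all $p$ and $w$ and every integer $0\le k\le\delta_w(p,S)$, there is a $(p,w)$-packing of $k$ clauses from $\mathcal C$. For instance, the empty family packs for the whole cube, and the empty clause alone packs for $S=\emptyset$.

**Lemma 2.3** (Packing criterion). *If $\mathcal C$ packs for $S\ne\emptyset$, then the system $0\le z\le1$, $C(z)\ge1$ for $C\in\mathcal C$, is TDI and describes $\operatorname{conv}(S)$. The same holds with $\mathcal C$ replaced by the family of all minimal covers of $S$.*

*Proof.* Let $c\in\mathbb Z^d$. Put $w_i:=|c_i|$, and let $p_i=1$ if $c_i<0$ and $p_i=0$ otherwise. Let $\ell_i$ be the literal on $z_i$ that vanishes at $p$. Take a $(p,w)$-packing $C_1,\dots,C_k$ with $k=\delta_w(p,S)$. Each $C_h$ is a sum of some of the $\ell_i$, so

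$$c^\top z-c^\top p=\sum_i w_i\ell_i(z)=\sum_{h=1}^kC_h(z)+\sum_i\rho_i\ell_i(z)$$

for some integers $\rho_i\ge0$.

This identity is an integral dual solution proving $c^\top z\ge c^\top p+k$, and a point of $S$ attains the bound. Since $c$ is arbitrary, the system is TDI and describes $\operatorname{conv}(S)$. Finally, replacing each clause of a packing by a minimal cover contained in it gives another packing. $\square$

The next lemma is a form of the max-flow–min-cut property of superincreasing knapsacks, due to Laurent and Sassano [10]. We include a proof in the present notation.

**Lemma 2.4** (One-sided lexicographic sets). *If $U\subseteq\{0,1\}^r$ is closed upward in the lexicographic order, then some family of clauses using only the literals $s_i$ packs for $U$. If $U$ is closed downward, the same holds with the literals $1-s_i$.*

*Proof.* The second statement follows from the first by complementing all variables. We prove the first by induction on $r$. The case $r=0$ is covered by the two instances preceding Lemma 2.3.

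Let $U_\varepsilon:=\{s':(\varepsilon,s')\in U\}$, and let $\mathcal C_\varepsilon$ be the family given by induction. Either $U_0=\emptyset$ or $U_1=\{0,1\}^{r-1}$.

In the first case, $\delta_w(p,U)=w_1(1-p_1)+\delta_{w'}(p',U_1)$, so $\{s_1\}\cup\mathcal C_1$ packs. In the second case, $\delta_w(p,U)$ is zero if $p_1=1$ and equals $\min\{w_1,\delta_{w'}(p',U_0)\}$ if $p_1=0$. Hence $\{s_1+C:C\in\mathcal C_0\}$ packs. $\square$

### 2.3 A lower bound for all orders

The following is the standard fooling-set argument for the greater-than function; see [9].

**Lemma 2.5** (Consecutive pairs). *Let $v_0\lhd v_1\lhd\dots\lhd v_{2^n-1}$ be any total order on $\{0,1\}^n$. A clause valid for $\{(x,y):x\unlhd y\}$ is violated by at most one of the points $(v_t,v_{t-1})$. Consequently, at least $2^n-1$ valid clauses are needed to exclude all pairs with $y\lhd x$.*

*Proof.* The binary points violating a clause form a product $A\times B$. If it contains $(v_t,v_{t-1})$ and $(v_{t'},v_{t'-1})$ with $t<t'$, then it contains the feasible pair $(v_t,v_{t'-1})$. $\square$

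## 3 A complete description

### 3.1 The recursive system

Let $s=(s_1,\dots,s_r)$ be additional binary variables, where $r\ge0$. A *tie rule* $R$ assigns to each $v\in\{0,1\}^n$ a set $R_v\subseteq\{0,1\}^r$ and a family $\mathcal K_v$ of clauses in $s$. It is *admissible* if:

- (A1) $\mathcal K_v$ packs for $R_v$, for every $v$;
- (A2) if $u$ and $v$ differ in exactly one coordinate, then no literal occurs in both $\mathcal K_u$ and $\mathcal K_v$.

Define

$$S_n(R):=\{(x,y,s)\in\{0,1\}^{2n+r}: x\prec y,\ \text{ or }\ x=y\text{ and }s\in R_x\}.$$

For $\varepsilon\in\{0,1\}$, let $R^\varepsilon$ be the tie rule in dimension $n-1$ that assigns $R_{(\varepsilon,v)}$ and $\mathcal K_{(\varepsilon,v)}$ to $v$. It is admissible whenever $R$ is.

For $n=0$, the rule consists of one set and one family, and we let $\mathcal H_0(R)$ be that family. For $n\ge1$, the family $\mathcal H_n(R)$ consists of the following clauses.

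1. The clause $(1-x_1)+y_1$.
2. The clauses $y_1+C(x',y',s)$ with $C\in\mathcal H_{n-1}(R^0)$.
3. The clauses $(1-x_1)+C(y',x',s)$ with $C\in\mathcal H_{n-1}(R^1)$.

### 3.2 Validity and ties

**Proposition 3.1** (Validity). *If $R$ is admissible, every clause of $\mathcal H_n(R)$ is valid for $S_n(R)$.*

*Proof.* For $n=0$ this follows from (A1). Let $n\ge1$ and $(x,y,s)\in S_n(R)$, so that $(x_1,y_1)\ne(1,0)$. If $(x_1,y_1)=(0,1)$, then both $1-x_1$ and $y_1$ equal one.

If $x_1=y_1=0$, the literal $1-x_1$ satisfies the clauses of types 1 and 3. Moreover, $(x',y',s)\in S_{n-1}(R^0)$ by (1), so induction handles type 2. If $x_1=y_1=1$, the literal $y_1$ satisfies types 1 and 2, and $(y',x',s)\in S_{n-1}(R^1)$ handles type 3. $\square$

For each binary word $v$, define a clause $D_v$. It is empty for the empty word, and

$$D_{(0,v)}(x,y):=y_1+D_v(x',y'),\qquad D_{(1,v)}(x,y):=(1-x_1)+D_v(y',x').$$

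Thus $D_v$ does not depend on the tie rule, and it contains exactly one of the variables $x_j,y_j$ for every $j$.

**Lemma 3.2** (Clauses violated at a tie). *Every clause of $\mathcal H_n(R)$ violated by a point $(v,v,\sigma)$ has the form $D_v(x,y)+K(s)$ with $K\in\mathcal K_v$.*

*Proof.* This is clear for $n=0$. If $v_1=0$, the literal $1-x_1$ equals one, so a violated clause has type 2. If $v_1=1$, the literal $y_1$ equals one, so it has type 3. In either case, apply induction at $(v',v',\sigma)$. $\square$

### 3.3 Exactness

**Theorem 3.3** (Exact description with ties). *For every admissible tie rule $R$, the family $\mathcal H_n(R)$ packs for $S_n(R)$. For $n\ge1$, its cover inequalities and the bounds therefore form a TDI description of $\operatorname{conv}(S_n(R))$.*

*Proof.* We use induction on $n$; the case $n=0$ is (A1). Let $n\ge1$, and fix $p=(u,v,\sigma)$ and $w$. Let $\alpha$ and $\beta$ be the weights of $x_1$ and $y_1$. Let $\hat p$ and $\hat w$ be the restrictions of $p$ and $w$ to the remaining variables $(x',y',s)$.

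In these variables, put

$$S^0:=S_{n-1}(R^0),\qquad S^1:=\{(x',y',s):(y',x',s)\in S_{n-1}(R^1)\}.$$

By induction, $\mathcal H^0:=\mathcal H_{n-1}(R^0)$ packs for $S^0$, and $\mathcal H^1:=\{C(y',x',s):C\in\mathcal H_{n-1}(R^1)\}$ packs for $S^1$. Set

$$\lambda:=\delta_{\hat w}(\hat p,S^0),\qquad \mu:=\delta_{\hat w}(\hat p,S^1),\qquad k_0:=\min\{\beta,\lambda\},\qquad k_1:=\min\{\alpha,\mu\}.$$

For $\varepsilon\in\{0,1\}$, choose a $(\hat p,\hat w)$-packing $\mathcal P^\varepsilon$ of $k_\varepsilon$ clauses from $\mathcal H^\varepsilon$. Since sublists of packings are packings, it suffices to find a $(p,w)$-packing from $\mathcal H_n(R)$ of size at least $\delta:=\delta_w(p,S_n(R))$.

If $(u_1,v_1)=(0,1)$, then $\delta=0$.

If $(u_1,v_1)=(0,0)$, we can reach $S_n(R)$ by changing $y_1$, or by moving $\hat p$ into $S^0$. Hence $\delta\le k_0$. Adding $y_1$ to every clause of $\mathcal P^0$ gives the required packing, because $k_0\le\beta$.

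If $(u_1,v_1)=(1,1)$, then likewise $\delta\le k_1$, and we add $1-x_1$ to every clause of $\mathcal P^1$.

It remains to treat $(u_1,v_1)=(1,0)$. Changing this pair to $(0,1)$, $(0,0)$, or $(1,1)$ gives

$$\delta\le\min\{\alpha+\beta,\ \alpha+\lambda,\ \beta+\mu\}. \tag{3}$$

We claim that no variable occurs in both $\mathcal P^0$ and $\mathcal P^1$. If $u'\prec v'$, then $\lambda=0$ and $\mathcal P^0$ is empty. If $v'\prec u'$, then $\mu=0$ and $\mathcal P^1$ is empty. If $u'=v'$, Lemma 3.2 shows that the clauses of the two packings have the respective forms

$$D_{u'}(x',y')+K(s),\ \ K\in\mathcal K_{(0,u')},\qquad\text{and}\qquad D_{u'}(y',x')+L(s),\ \ L\in\mathcal K_{(1,u')}.$$

For each $j\ge2$, one of $D_{u'}(x',y')$ and $D_{u'}(y',x')$ uses only $x_j$, and the other uses only $y_j$. If $s_i$ occurred in both $K$ and $L$, both occurrences would be the literal vanishing at $\sigma$, contrary to (A2). This proves the claim.

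Now add $y_1$ to every clause of $\mathcal P^0$, add $1-x_1$ to every clause of $\mathcal P^1$, and append

$$k_2:=\min\{\alpha-k_1,\ \beta-k_0\}\ge0$$

copies of $(1-x_1)+y_1$. All these clauses lie in $\mathcal H_n(R)$ and are violated by $p$. The variable $x_1$ occurs $k_1+k_2\le\alpha$ times, and $y_1$ occurs $k_0+k_2\le\beta$ times. By the claim, all other weights are respected as well. The size of this packing is

$$k_0+k_1+k_2=\min\{\alpha+k_0,\ \beta+k_1\}=\min\{\alpha+\beta,\ \alpha+\lambda,\ \beta+\mu\},$$

which is at least $\delta$ by (3). Together with Proposition 3.1, this completes the induction. The last assertion follows from Lemma 2.3. $\square$

When $r=0$, every $R_v$ is either a single point or empty. We then take for $\mathcal K_v$ the empty family or the empty clause, respectively, and (A2) holds automatically. Theorem 3.3 thus covers the relation $x\preceq y$, the relation $x\prec y$, and every relation between them.

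### 3.4 Closed form and minimality

Define the literals

$$\ell_j^{00}:=y_j,\qquad \ell_j^{01}:=1-x_j,\qquad \ell_j^{11}:=x_j,\qquad \ell_j^{10}:=1-y_j.$$

For $1\le t\le2^n-1$, let $\mathrm{bin}_n(t)=(b_1,\dots,b_n)$, let $k$ be the position of its last one, and put

$$C_t:=\sum_{j=1}^{k-1}\ell_j^{\,b_{j-1}b_j}+\ell_k^{\,b_{k-1}0}+\ell_k^{\,b_{k-1}1}. \tag{4}$$

**Theorem 3.4** (The Gray orbisack). *For every $n\ge1$,*

$$O_n=\{(x,y)\in[0,1]^{2n}: C_t(x,y)\ge1\text{ for }t=1,\dots,2^n-1\},$$

*and this system is TDI. All its inequalities define facets, except $x_1\le1$ and $y_1\ge0$. Hence $O_n$ has exactly $2^n+4n-3$ facets. Adding $D_v\ge1$ for all $v\in\{0,1\}^n$ gives a TDI description of $\operatorname{conv}\{(x,y):x\prec y\}$.*

*Proof.* Take $r=0$ and unfold the recursion. Record a step of type 2 in position $j$ by $v_j=0$, and a step of type 3 by $v_j=1$. Let $b_j:=v_1\oplus\dots\oplus v_j$. The roles of $x$ and $y$ are exchanged in position $j$ exactly when $b_{j-1}=1$, so this step contributes $\ell_j^{\,b_{j-1}b_j}$.

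Stopping with type 1 in position $k$ gives (4) with $\mathrm{bin}_n(t)=(b_1,\dots,b_{k-1},1,0,\dots,0)$. Never stopping gives $D_v$ if the tie $x=y=v$ is forbidden, and no clause otherwise. Both descriptions now follow from Theorem 3.3.

The polytope $O_n$ contains the $(2n-2)$-dimensional cube $Q$ on which $(x_1,y_1)=(0,1)$. It also contains all points $(v,v)$, so it is full-dimensional. By Lemma 2.5, no inequality $C_t\ge1$ can be deleted. These inequalities therefore define distinct facets.

Each of $x_1\ge0$ and $y_1\le1$ is tight on $Q$ and at some point $(v,v)$. Each bound in a position $j\ge2$ is tight on a facet of $Q$ and at two points $(v,v)$ with different values of $v_1$. Hence these $4n-2$ bounds define facets. The remaining two do not, since $x_1=1$ forces $y_1=1$, and $y_1=0$ forces $x_1=0$. $\square$

**Remark 3.5** (Relation to Gray intervals). In the notation of [2, Section 5], the $x$-literals of $C_t$ sum to $1-\Gamma_n^k(t-1)(x)$, and its $y$-literals sum to $1-\Delta_n^k(t)(y)$. Thus $C_t\ge1$ reads

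$$\Gamma_n^k(t-1)(x)+\Delta_n^k(t)(y)\le1.$$

Each edge of the Gray path therefore contributes one facet. It combines the successor block row of the prefix before that edge [2, Lemma 5.2] with the corresponding row of the suffix after it.

## 4 Separation

**Theorem 4.1** (Linear-time separation). *Given $(\bar x,\bar y)\in\mathbb R^{2n}$, $O(n)$ arithmetic operations suffice to find a violated inequality of Theorem 3.4 or to certify that $(\bar x,\bar y)\in O_n$. The same holds for the strict comparison.*

*Proof.* Check the bounds, and evaluate all literals at $(\bar x,\bar y)$. Put $M_{n+1}^0=M_{n+1}^1:=\infty$. For $j=n,\dots,1$ and $b\in\{0,1\}$, compute

$$M_j^b:=\min\{\ell_j^{b0}+\ell_j^{b1},\ \ \ell_j^{b0}+M_{j+1}^0,\ \ \ell_j^{b1}+M_{j+1}^1\}.$$

By backward induction, $M_j^b$ is the least total contribution of positions $j,\dots,n$ to a clause (4) with $k\ge j$ and $b_{j-1}=b$. Hence $M_1^0=\min_tC_t(\bar x,\bar y)$, and backtracking recovers a minimizing clause.

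For the strict comparison, start instead from $M_{n+1}^0=M_{n+1}^1:=0$. This adds the clauses $D_v$ to the minimum. $\square$

## 5 Descriptions for arbitrary permutations

Let $\gamma$ be a permutation of a finite set $E$ indexing the variables. Given a numbering $e_1,\dots,e_d$ of $E$, define

$$S(\gamma):=\{z\in\{0,1\}^E:(z_{e_1},\dots,z_{e_d})\preceq(z_{\gamma(e_1)},\dots,z_{\gamma(e_d)})\}.$$

This is the symmetry-breaking constraint of [12], and we call $\operatorname{conv}(S(\gamma))$ the *Gray symresack*. Replacing $\preceq$ by $\le_{\rm lex}$ defines $S_{\rm lex}(\gamma)$, whose convex hull is the symresack of [7] after complementing all variables.

### 5.1 The Gray order

Write each nontrivial cycle of $\gamma$, according to the parity of its length, as

$$(a_1\ a_1^+\ \cdots\ a_k\ a_k^+)\qquad\text{or}\qquad(a_1\ a_1^+\ \cdots\ a_k\ a_k^+\ c).$$

A numbering is *alternating* if it lists the following four groups in turn.

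1. The elements $a_i$ of all nontrivial cycles, in any order.
2. For each nontrivial odd cycle, its element $a_k^+$ immediately followed by its element $c$.
3. The remaining elements $a_i^+$, in any order.
4. The fixed points.

**Theorem 5.1** (Gray symresacks). *For every permutation $\gamma$ and every alternating numbering, the bounds and the minimal cover inequalities of $S(\gamma)$ form a TDI description of $\operatorname{conv}(S(\gamma))$.*

*Proof.* The fixed points come last, and the two compared vectors agree there. By (2), their variables are unconstrained and can be ignored. The identity permutation is then trivial, so assume that $\gamma$ has a nontrivial cycle.

Let $x_1,\dots,x_n$ be the variables of the first group, and put $y_j:=z_{\gamma(e_j)}$ for $j\le n$. Let $s_1,\dots,s_r$ be the variables of the elements $c$, in their order of appearance. Every variable occurs exactly once in $(x,y,s)$.

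The two compared vectors begin with $x$ and $y$, respectively. Hence, if $x\ne y$, then $z\in S(\gamma)$ exactly when $x\prec y$. Thus $S(\gamma)=S_n(R)$ for

$$R_v:=\{s:(v,v,s)\in S(\gamma)\}.$$

Write $|v|:=v_1+\dots+v_n$. We claim that $R_v$ is lexicographically closed upward when $|v|$ is even, and closed downward when $|v|$ is odd.

Fix $x=y=v$. On the second group, the two compared vectors read

$$(\tau_1,s_1,\dots,\tau_r,s_r)\qquad\text{and}\qquad(s_1,\theta_1,\dots,s_r,\theta_r).$$

Here $\tau_i$ and $\theta_i$ are the values at $a_k^+$ and $a_1$ in the $i$-th nontrivial odd cycle, and they depend only on $v$. Let $h$ be the first index with $\tau_h\ne\theta_h$, or $h:=r$ if there is none.

Suppose that $(s_1,\dots,s_h)$ and $(\tau_1,\dots,\tau_h)$ differ, first in position $i$. Then $\tau_l=s_l=\theta_l$ for $l<i$, so the compared vectors first differ at the entries $\tau_i$ and $s_i$. The earlier pairs $(\tau_l,s_l)$ have even sums. By (2), $s\in R_v$ exactly when $|v|+\tau_i$ is even. This means $s_i>\tau_i$ if $|v|$ is even, and $s_i<\tau_i$ if $|v|$ is odd.

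The vectors $s$ that begin with $(\tau_1,\dots,\tau_h)$ lie either all inside or all outside $R_v$. Indeed, if $h=r$ there is only one such vector. Otherwise the comparison is decided at the entries $s_h=\tau_h$ and $\theta_h$, before any later $s_i$ is read. This proves the claim.

By Lemma 2.4, there is a family $\mathcal K_v$ that packs for $R_v$ and uses only literals $s_i$ when $|v|$ is even, and only literals $1-s_i$ when $|v|$ is odd. Adjacent vectors have opposite parities, so (A2) holds. Theorem 3.3 and Lemma 2.3 complete the proof. $\square$

**Remark 5.2** (Separation). Partition $S(\gamma)$ by the position of the first difference, if any. By (2), each part is defined by equations $z_i=z_j$ or $z_i=1-z_j$, and at most one parity condition. After substitution, a linear function is minimized over a nonempty part by choosing each free bit optimally and, if necessary, making the cheapest flip that repairs the parity. Hence separation over $\operatorname{conv}(S(\gamma))$ takes polynomial time, by the equivalence of optimization and separation [4].

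### 5.2 The lexicographic order

The freedom to renumber the variables does not give the same result for the lexicographic order.

**Proposition 5.3** (Lexicographic obstruction). *If $\gamma$ has at least two nontrivial cycles, then $S_{\rm lex}(\gamma)$ is not cube-ideal for any numbering.*

*Proof.* Let $e$ be the first element moved by $\gamma$, and let $f$ be the first moved element outside the cycle of $e$. Define $z^*$ by $z^*_{\gamma(f)}=0$ and $z^*_i=1/2$ for all other $i$.

Suppose that $z^*$ is a convex combination, with positive multipliers, of points of $S_{\rm lex}(\gamma)$. We have $z_i^*=z^*_{\gamma(i)}$ for every $i$ preceding $f$. By induction along the numbering, all points of the combination satisfy $z_i\le z_{\gamma(i)}$, and hence $z_i=z_{\gamma(i)}$, for these $i$. They therefore satisfy $z_f\le z_{\gamma(f)}$, which fails at $z^*$. Thus $z^*$ is outside the convex hull.

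A clause with $C(z^*)<1$ is contained in $z_{\gamma(f)}+\ell$ for some literal $\ell$ on another variable $z_i$. We exhibit a feasible point with $z_{\gamma(f)}=0$ and $\ell=0$. If $i$ is outside the cycle of $f$, choose such a point that is constant on every cycle. If $i$ is in the cycle of $f$, set $z_e=0$ and $z_{\gamma(e)}=1$, which ensures feasibility whatever the other values are. Hence $z^*$ satisfies all valid cover inequalities. $\square$

## 6 A characterization of the Gray order

Let $\unlhd$ be any total order on $\{0,1\}^n$, and put $T(\unlhd):=\{(x,y):x\unlhd y\}$. A *subcube* is obtained by fixing some coordinates, and a *half-cube* by fixing exactly one. An order on a subcube is a *branching order* if the subcube is a single point, or if one half-cube entirely precedes its complement and both carry branching orders. The lexicographic and Gray orders are examples.

### 6.1 Two vectors

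**Proposition 6.1** (Fewest minimal covers). *The set $T(\unlhd)$ has at least $2^n-1$ minimal covers, with equality if and only if $\unlhd$ is a branching order.*

*Proof.* Minimal covers correspond to the maximal products $A\times B$ of subcubes such that all of $B$ strictly precedes all of $A$. Let $\kappa$ be their number. Lemma 2.5 gives $\kappa\ge2^n-1$.

Suppose first that some half-cube precedes its complement. After a symmetry of the cube, $F_0:=\{z_1=0\}$ precedes $F_1:=\{z_1=1\}$. If $A$ meets $F_0$, then $B\subseteq F_0$. If $B$ meets $F_1$, then $A\subseteq F_1$. The maximal products are therefore:

- $F_1\times F_0$;
- $(\{0,1\}\times A')\times(\{0\}\times B')$, where $A'\times B'$ is maximal for the order on $F_0$;
- $(\{1\}\times A')\times(\{0,1\}\times B')$, where $A'\times B'$ is maximal for the order on $F_1$.

Thus $\kappa=1+\kappa_0+\kappa_1$, where $\kappa_\varepsilon\ge2^{n-1}-1$ is the count for $F_\varepsilon$. In this case, induction shows that $\kappa=2^n-1$ exactly when both halves carry branching orders.

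It remains to prove that, for $n\ge1$, the equality $\kappa=2^n-1$ forces some half-cube to precede its complement. List the order as $v_0,\dots,v_{2^n-1}$. Every point $(v_t,v_{t-1})$ lies in a maximal product. By Lemma 2.5, the maximal products can therefore be listed as $A_t\times B_t$, $1\le t\le 2^n-1$, with $v_t\in A_t$ and $v_{t-1}\in B_t$. In particular, $v_t$ is the first element of $A_t$.

For each coordinate $j$, let $H_j$ be the half-cube of vectors that differ from $v_0$ in coordinate $j$, and let $v_{t_j}$ be its first element. For $i<t_j$, the product $H_j\times\{v_i\}$ lies in some $A_t\times B_t$. Since $A_t$ is a proper subcube, $A_t=H_j$, and hence $t=t_j$. Consequently,

$$A_{t_j}=H_j,\qquad B_{t_j}=\{v_0,\dots,v_{t_j-1}\}.$$

The first identity shows that $t_1,\dots,t_n$ are distinct. The sets $B_{t_j}$ thus form a strict chain of $n$ nonempty proper subcubes. The largest is a half-cube and an initial segment of the order. $\square$

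**Theorem 6.2** (Uniqueness). *For a total order $\unlhd$ on $\{0,1\}^n$, the following are equivalent.*

- (i) *The set $T(\unlhd)$ is cube-ideal and has exactly $2^n-1$ minimal covers.*
- (ii) *The order $\unlhd$ is the Gray order, up to permuting and complementing coordinates.*

*Proof.* Theorem 3.4 and Proposition 6.1 show that (ii) implies (i). For the converse, by Proposition 6.1 it suffices to show that a branching order with cube-ideal $T(\unlhd)$ satisfies (ii). We use induction on $n$, the case $n\le1$ being clear.

After a symmetry, $F_0=\{z_1=0\}$ precedes $F_1=\{z_1=1\}$. Restricting both $x$ and $y$ to a subcube preserves cube-ideality. By induction, after a symmetry of the last $n-1$ coordinates, $F_0$ is in Gray order.

Let $u\prec v$ be consecutive Gray vectors of length $n-1$. They differ in one coordinate, so $(0,u),(0,v),(1,u),(1,v)$ form a two-dimensional subcube. If $(1,u)\lhd(1,v)$, this subcube is ordered lexicographically up to symmetry, contrary to Example 2.1. Hence $(1,v)\lhd(1,u)$ for every consecutive pair. By transitivity, $F_1$ is in reversed Gray order, and (1) gives (ii). $\square$

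The counting condition in (i) cannot be omitted. For the order $00,11,01,10$, the six excluded pairs induce a path and an isolated vertex in the graph of the $4$-cube. A set whose complement induces a disjoint union of paths is cube-ideal, by a result of Cornuéjols and Lee [3].

### 6.2 Three or more vectors

**Proposition 6.3** (Longer chains). *Let $n\ge2$ and $m\ge3$. For every total order $\unlhd$ on $\{0,1\}^n$, the set of chains $x^1\unlhd\dots\unlhd x^m$ is not cube-ideal.*

*Proof.* Restrict all vectors to one two-dimensional subcube, and fix $x^4,\dots,x^m$ to its last element. We may thus assume that $n=2$ and consider chains $x\unlhd y\unlhd z$.

If the first and last elements of the order are antipodal, the order is lexicographic up to symmetry. Fixing $z$ to the last element then gives Example 2.1.

Otherwise, we may assume that the first element is $00$ and the last is $10$. Fix $x_2=z_2=0$. The feasible vectors $(x_1,y_1,y_2,z_1)$ are $(0,0,0,0)$, $(1,1,0,1)$, and all vectors with $x_1=0$ and $z_1=1$. They satisfy $y_2\le z_1-x_1$, which fails at the point with all coordinates $1/2$. No variable is constant on the feasible vectors, so every valid clause has at least two literals, and its inequality holds at that point. $\square$

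## 7 Closing remarks

By Lemma 2.5, the convex hull of a Gray comparison needs no more cover inequalities than an integer formulation by covers needs in any total order. A matrix with interchangeable columns can be handled by sorting its columns in Gray order and separating Theorem 3.4 for adjacent pairs. Each pair is then convexified exactly with coefficients $0,\pm1$, although Proposition 6.3 shows that the whole chain generally is not. We have not compared this approach computationally with lexicographic methods.

Three questions remain. First, the numbering in Theorem 5.1 depends on the permutation, whereas handling several generators of a group calls for a common order. A characterization of all numberings that make $S(\gamma)$ cube-ideal would therefore be useful. Second, we do not know whether Theorem 6.2 remains true when only the facet-defining minimal covers are counted. Third, the convex hull of the chains $x\preceq y\preceq z$ has every two-sided Gray interval polytope of [2] as a face, so a description of it would unify that work with the present one.
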